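# Monotone k-Submodular Maximization under a Total Size Constraint: Logarithmic Dependence on the Accuracy, and the Exact Optimal Ratio for k ≥ 4

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone $k$-submodular function on $n$ items when at most $B$ items may be assigned a type. Nie et al. [2023] obtained the ratio $1/2-\varepsilon$ with $\mathcal O(nk\varepsilon^{-1}\log(B/\varepsilon))$ function evaluations. We obtain the same ratio deterministically with $\mathcal O(nk\log(1/\varepsilon))$ evaluations. For $k\ge4$, randomizing the choice of type raises the expected ratio to $\frac{k}{2k-1}-\varepsilon$ within the same bound. For $k\ge 4$ we then remove the error term and reach an expected ratio of exactly $\frac{k}{2k-1}$ with $\mathcal O(nk\log(kB))$ evaluations. By a recent lower bound, for fixed $k$ any larger constant requires exponentially many evaluations. All hidden constants are absolute, and only feasible solutions are evaluated.

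## 1 INTRODUCTION

Many selection problems involve two decisions: which items to use, and in which of $k$ roles. In sensor placement, each chosen location receives one of $k$ kinds of sensor. In influence maximization, each chosen user promotes one of $k$ topics. Both objectives are monotone and $k$-submodular [Ohsaka and Yoshida, 2015]. A limit $B$ on the number of chosen items is called a *total size* constraint.

Under this constraint the greedy algorithm has ratio $1/2$ and uses $\mathcal O(nkB)$ evaluations. Nie et al. [2023, Theorem 4] replaced the greedy choice with a threshold that shrinks by a factor $1-\varepsilon$ after each pass over the items. Their algorithm has ratio $1/2-\varepsilon$ and uses $\mathcal O(nk\varepsilon^{-1}\log(B/\varepsilon))$ evaluations.

This leaves two gaps. Accuracy is expensive, since at $\varepsilon=1/B$ the bound is no better than that of the greedy algorithm. Also, the ratio is below $\frac{k}{2k-1}$, the optimal value without a constraint. We address both gaps with one algorithm, whose threshold shrinks by the fixed factor $20/21$ whatever accuracy is requested.

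### 1.1 OUR CONTRIBUTIONS

All results concern monotone functions under a total size constraint. They are summarized in Table 1.

First, we give a deterministic $(1/2-\varepsilon)$-approximation with $\mathcal O(nk\log(1/\varepsilon))$ evaluations (Theorem 4a). Compared with Nie et al., the dependence on $B$ disappears and the dependence on $1/\varepsilon$ is exponentially smaller.

Second, for $k\ge4$ we obtain the expected ratio $\frac{k}{2k-1}-\varepsilon$ within the same bound (Theorem 4b).

Third, because accuracy is now cheap, we can eliminate the error. For $k\ge4$ we obtain the expected ratio $\frac{k}{2k-1}$, which is optimal, with $\mathcal O(nk\log(kB))$ evaluations. For every $k$ we obtain the deterministic ratio $1/2$ with $\mathcal O(nk^2\log(2B))$ evaluations (Theorem 6).

We do not reach the optimal ratio for $k\le 3$, and we make no claim about individual size constraints.

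**Table 1.** Monotone $k$-submodular maximization under a total size constraint.

| Reference | Deterministic | Ratio | Evaluations |
|---|---|---|---|
| Ohsaka and Yoshida [2015] | yes | $1/2$ | $\mathcal O(nkB)$ |
| Ohsaka and Yoshida [2015] | no | $1/2$ with probability $1-\delta$ | $\mathcal O(nk\log B\log\frac B\delta)$ |
| Nie et al. [2023] | yes | $1/2-\varepsilon$ | $\mathcal O(nk\varepsilon^{-1}\log\frac B\varepsilon)$ |
| Theorem 4a | yes | $1/2-\varepsilon$ | $\mathcal O(nk\log\frac1\varepsilon)$ |
| Theorem 4b ($k\ge4$) | no | $\frac{k}{2k-1}-\varepsilon$ in expectation | $\mathcal O(nk\log\frac1\varepsilon)$ |
| Theorem 6a ($k\ge4$) | no | $\frac{k}{2k-1}$ in expectation | $\mathcal O(nk\log(kB))$ |
| Theorem 6b | yes | $1/2$ | $\mathcal O(nk^2\log(2B))$ |

### 1.2 RELATED WORKS

**Unconstrained:** Iwata et al. [2016] achieved $\frac{k}{2k-1}$ for monotone functions by drawing each item's type at random. Condition (R1) below is the monotone form of their inequality. Chen [2026, Theorem 1.1] proved that, for every fixed $k\ge2$ and $\varepsilon>0$, a randomized $(\frac{k}{2k-1}+\varepsilon)$-approximation for nonnegative monotone functions needs exponentially many evaluations. Taking $B=n$ shows that this bound applies to our problem. Aggarwal [2026] approaches the same threshold for unconstrained non-monotone functions when $k\ge5$.

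**Size Constraints:** Decreasing thresholds are due to Badanidiyuru and Vondrák [2014], and Nie et al. [2023] adapted them to this problem. For $k=1$, Kuhnle [2021] and Li et al. [2022] removed the $\log B$ factor by first estimating the optimum in linear time, and we do the same. Nguyen and Thai [2020] and Ene and Nguyen [2022] study streaming algorithms. The closest work in method is that of Chen et al. [2026]. They combine a randomized choice of type with a Bellman-style induction to obtain $1/2$ for non-monotone functions under a size constraint.

**Other Constraints:** For monotone functions, the ratio $1/2$ is known for a matroid [Sakaue, 2017] and for a knapsack [Wang, 2025]. Zhou et al. [2025] give a continuous approach to such constraints. Our branching on the first item in Section 4 is a small instance of the partial enumeration used in knapsack algorithms such as Wang's.

## 2 PROBLEM STATEMENT

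Let $V$ be a set of $n$ items and let $[k]=\{1,\dots,k\}$ be the set of types. Let $\mathcal S$ be the family of subsets of $V\times[k]$ in which no item occurs twice. For $S\in\mathcal S$, let $U(S)$ be the set of items occurring in $S$. When $S\cup T\in\mathcal S$, write $f(T\mid S)=f(S\cup T)-f(S)$.

Throughout, $f:\mathcal S\to\mathbb R_{\ge0}$ has $f(\emptyset)=0$ and is *monotone $k$-submodular*. This means that for all $S\subseteq S'$ in $\mathcal S$, $e\notin U(S')$ and $i\in[k]$,

$$f((e,i)\mid S)\ \ge\ f((e,i)\mid S')\ \ge\ 0 .$$

**Problem 1.** Given a value oracle for $f$ and an integer $1\le B\le n$, maximize $f(S)$ over $S\in\mathcal S$ with $|S|\le B$.

We fix an optimal solution $O$ and write $\mathrm{OPT}=f(O)$. The first lemma follows by telescoping.

**Lemma 1** (Tang et al. [2022]). *If $S\subseteq S'$ are in $\mathcal S$, then $f(S')-f(S)\le\sum_{(e,i)\in S'\setminus S}f((e,i)\mid S)$.*

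We also need a rough estimate of $\mathrm{OPT}$. It comes from the swapping rule of Chakrabarti and Kale [2015], and we include a proof for completeness.

**Lemma 2.** *A number $\Gamma$ with $\Gamma\le\mathrm{OPT}\le6\Gamma$ can be computed deterministically with $\mathcal O(nk)$ evaluations of feasible solutions.*

*Proof.* Scan the items $e_1,\dots,e_n$ while maintaining a set $K$ of weighted pairs, initially empty. At item $e_t$, let $K_t=K$ if $|K|<B$. Otherwise let $K_t$ be $K$ without a lightest pair. Put $w_t=\max_i f((e_t,i)\mid K_t)$.

Accept $e_t$ if $|K|<B$, or if $w_t$ is at least twice the lightest weight in $K$. On acceptance, $K$ becomes $K_t$ together with a maximizing pair, which receives weight $w_t$. Let $\Gamma$ be the final weight of $K$.

Each pair in the final $K$ was weighed against a set containing all earlier pairs of the final $K$. Hence $\Gamma\le f(K)\le\mathrm{OPT}$.

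Let $A$ consist of all pairs ever accepted, and let $w(A)$ be their total weight. An evicted pair weighs at most half as much as its replacement, so $w(A)-\Gamma\le w(A)/2$. Each $K_t$ consists of previously accepted pairs, so diminishing returns gives $f(A)\le w(A)\le2\Gamma$. The weight of $K$ never decreases, so every rejected item has $w_t<2\Gamma/B$.

Let $H_t$ agree with $A$ on $e_1,\dots,e_t$ and with $O$ on the other items. If $e_t\notin U(O)$, then $f(H_{t-1})\le f(H_t)$. Otherwise, deleting $e_t$ from $H_{t-1}$ costs at most $w_t$, because $K_t\subseteq H_{t-1}$, and the resulting set is contained in $H_t$. Summing over $t$ gives

$$\mathrm{OPT}\le f(A)+\sum_{t:\,e_t\in U(O)}w_t\le 2\Gamma+w(A)+B\cdot\frac{2\Gamma}{B}\le6\Gamma.\qquad\square$$

If $\Gamma=0$, the empty set is optimal. From now on we assume $\Gamma>0$.

## 3 THRESHOLD GREEDY WITH A FIXED STEP

Our algorithm examines all $k$ marginal gains of an item together. A *type rule* maps a nonzero vector $y\in\mathbb R_{\ge0}^k$ of marginal gains to a probability distribution $p$ on $[k]$. Write $y_{\max}=\max_i y_i$, and let $g=\sum_i p_iy_i$ be the expected gain. We call the rule a *$(c,\gamma)$-rule* if, for every $y$:

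- **(R1)** $(1-p_j)\,y_j\le c\,g$ for every $j\in[k]$;
- **(R2)** $g\ge\gamma\,y_{\max}$;
- **(R3)** $y_j\ge y_{\max}/2$ whenever $p_j>0$.

Condition (R1) limits the cost of giving an item of $O$ the wrong type. Condition (R2) makes each unit of budget productive.

The *best-type rule* chooses a fixed maximizer of $y_i$, and is a $(1,1)$-rule. The next lemma lowers $c$ while keeping $\gamma$ close to $1$.

**Lemma 3.** *For $k\ge4$ there is a $(\frac{k-1}{k},\frac9{10})$-rule that can be computed with $\mathcal O(k\log k)$ arithmetic operations. We call it the balanced rule.*

*Proof.* Let $c=(k-1)/k$. Rescale and relabel so that $y_1=y_{\max}=1$. For $\theta>0$, define $q_j(\theta)=1-\theta/y_j$ if $y_j>\theta$, and $q_j(\theta)=0$ otherwise. The sum $\sum_jq_j(\theta)$ is continuous, piecewise linear and nonincreasing, and it vanishes at $\theta=1$.

Let $\theta$ be the smallest number with $\theta\ge0.9c$ and $\sum_jq_j(\theta)\le1$. It can be found by sorting $y$. Set

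$$p_j=q_j(\theta)\quad(j\ge2),\qquad p_1=1-\sum_{j\ge2}p_j\ \ge\ q_1(\theta).$$

Then $(1-p_j)y_j\le\theta$ for all $j$. Condition (R3) holds because $\theta\ge0.675$. It remains to prove $g\ge\theta/c$, which implies both (R1) and (R2).

**Case 1: $\theta>0.9c$.** Here $\sum_jq_j(\theta)=1$, so $p_j=q_j(\theta)$ for all $j$. Let $J=\{j:y_j>\theta\}$ and $m=|J|$. Then $\sum_{j\in J}\theta/y_j=m-1$, and in particular $m\ge2$. The Cauchy–Schwarz inequality gives $\sum_{j\in J}y_j\ge\theta m^2/(m-1)$. Therefore

$$g=\sum_{j\in J}(y_j-\theta)\ \ge\ \frac{m}{m-1}\,\theta\ \ge\ \frac{\theta}{c}.$$

**Case 2: $\theta=0.9c$.** We must show that $1-g=\sum_{j\ge2}p_j(1-y_j)$ is at most $0.1$.

Suppose $4\le k\le8$. Each nonzero term equals $1+\theta-y_j-\theta/y_j$, which is at most $(1-\sqrt\theta)^2$. For $k=4,5,6,7,8$, the quantity $(k-1)(1-\sqrt\theta)^2$ is below $0.096$, $0.092$, $0.090$, $0.089$ and $0.089$, respectively.

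Suppose $k\ge9$, and let $P=\sum_{j\ge2}p_j\le 1$. If $j\ge2$ and $p_j>0$, then $y_j=\theta/(1-p_j)\ge\theta(1+p_j)$. Using $\sum_{j\ge2}p_j^2\ge P^2/(k-1)$, we obtain

$$1-g\le(1-\theta)P-\frac{\theta P^2}{k-1}=0.1P+\frac{0.9}{k}P(1-P)\le0.1P+0.1(1-P)=0.1.\qquad\square$$

**Algorithm 1: Fixed-Step Threshold Greedy**

**Input:** a type rule, a start set $S_0\in\mathcal S$ with $|S_0|\le1$, and $\varepsilon\in(0,1/2]$.

1. Compute $\Gamma$ by Lemma 2. Set $S\leftarrow S_0$ and $\tau\leftarrow24\Gamma/B$.
2. Make one *pass*. For each $e\in V\setminus U(S)$ in a fixed order, as long as $|S|<B$:
   - compute $y_i=f((e,i)\mid S)$ for all $i\in[k]$;
   - if $y_{\max}\ge\tau$, draw a type $I$ from the rule and add $(e,I)$ to $S$.
3. If $|S|=B$ or $\tau\le\varepsilon\Gamma/B$, return $S$. Otherwise set $\tau\leftarrow\frac{20}{21}\tau$ and go to step 2.

The parameter $\varepsilon$ determines only when the algorithm stops. We denote the output by $S^\circ$.

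**Theorem 4.** *Let $f$ be monotone $k$-submodular and let $\varepsilon\in(0,1/2]$. Algorithm 1 with $S_0=\emptyset$ returns a feasible solution of Problem 1 after $\mathcal O(nk\log(1/\varepsilon))$ evaluations, all of feasible solutions.*

*(a) With the best-type rule, it is deterministic and $f(S^\circ)\ge\frac{1-\varepsilon}{2}\,\mathrm{OPT}$.*

*(b) With the balanced rule and $k\ge4$, it satisfies $\mathbb E f(S^\circ)\ge(1-\varepsilon)\frac{k}{2k-1}\,\mathrm{OPT}$.*

*Proof.* **Run-time:** A pass uses $\mathcal O(nk)$ evaluations, each of a set of size at most $B$. Since $\ln(21/20)\ge1/21$, there are at most $2+21\ln(24/\varepsilon)$ passes, whatever the random choices.

**Approximation guarantee:** We treat both rules together. We also allow any start set with $|S_0|\le1$, as this is needed in Section 4. Let $(c,\gamma)$ be the parameters of the rule, and put $a=\ln(1+1/c)$. The best-type rule has $a=\ln2$, and the balanced rule has $a\le\ln(7/3)<0.85$. In both cases,

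$$\tfrac{21}{20}\,a\le\gamma. \tag{1}$$

For a feasible $S$, let $R=\{(e,i)\in O:e\notin U(S)\}$ be the part of $O$ whose items are still unassigned. Define

$$D=f(R\mid S),\qquad \rho=B-|U(S)\cap U(O)|,\qquad x=|U(S)\setminus U(O)|.$$

Then $0\le D\le\mathrm{OPT}$, $|R|\le\rho$, and $\rho-x=B-|S|\ge0$. Let $z=x/\rho\in[0,1]$, with $z=0$ when $\rho=0$. Our potential is

$$\Phi(S)=(1+c)f(S)+\bigl(1-W(z)\bigr)D,\qquad\text{where } W(z)=c\,(e^{az}-1).$$

The function $W$ is increasing and convex, with $W(0)=0$, $W(1)=1$ and derivative $a(c+W)$. In particular, $\Phi(\emptyset)=\mathrm{OPT}$. We will show that no insertion decreases $\Phi$ in expectation.

*A bound on $D$.* Condition on the history up to a moment when an item $e$ has met the threshold and its type is about to be drawn. Here $\rho\ge1$, because $|S|<B$. We claim that

$$aD\le\rho\,g. \tag{2}$$

Suppose this is not the first pass. Every item of $R$ was rejected in the preceding pass, and marginal gains can only have decreased since then. Lemma 1 gives $D\le\frac{21}{20}\rho\tau$.

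Suppose this is the first pass. By (R3), each insertion in this pass gains at least $\tau/2\ge2\,\mathrm{OPT}/B$. The solution stays feasible, so the pass makes at most $B/2$ insertions, including the present one. Since $|S_0|\le1$, the current set has size at most $B/2$. Thus $\rho\ge B/2$, and $D\le\mathrm{OPT}\le B\tau/4\le\rho\tau$.

In either case $D\le\frac{21}{20}\rho\,y_{\max}$. Now (1) and (R2) give (2).

*The effect of an insertion.* Primes denote values after the insertion. Write $w=W(z)$ and $w'=W(z')$. The value $z'$ depends on $e$ but not on the type $I$. We have

$$\Phi'-\Phi=(1+c)\,y_I+(1-w')(D'-D)-(w'-w)D. \tag{3}$$

In both cases below $z'\ge z$, and convexity gives

$$w'-w\le a(c+w')(z'-z). \tag{4}$$

**Case 1: $e\notin U(O)$.** The set $R$ is unchanged, so monotonicity gives $D'\ge D-y_I$. Also $z'-z=1/\rho$. By (3), (4) and (2),

$$\mathbb E[\Phi'-\Phi]\ \ge\ (c+w')\,g-(w'-w)D\ \ge\ (c+w')\Bigl(g-\frac{aD}{\rho}\Bigr)\ \ge\ 0. \tag{5}$$

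**Case 2: $(e,o)\in O$ for some type $o$.** Let $H=S\cup(R\setminus\{(e,o)\})$. Then

$$D'-D=f((e,I)\mid H)-f((e,o)\mid H)-y_I .$$

The two marginal gains cancel if $I=o$. Otherwise the first is nonnegative and the second is at most $y_o$. Hence

$$D'-D\ \ge\ -y_I-y_o\,\mathbf 1[I\ne o]. \tag{6}$$

By (R1), $\mathbb E[D'-D]\ge-(1+c)g$. Substituting into (3),

$$\mathbb E[\Phi'-\Phi]\ \ge\ (1+c)\,w'g-(w'-w)D. \tag{7}$$

If $x=0$, then $w=w'=0$ and the right side of (7) is zero.

If $x\ge1$, then $\rho\ge x+1$ and $z'=x/(\rho-1)$, so $z'-z=z'/\rho$. By (4) and (2),

$$(w'-w)D\le(c+w')\,z'g.$$

The function $t\mapsto(1+c)(1-e^{-at})$ is concave and equals $t$ at $t=0$ and at $t=1$. Therefore $z'\le(1+c)(1-e^{-az'})$. Multiplying by $c+w'=ce^{az'}$ gives $(c+w')z'\le(1+c)w'$. So the right side of (7) is again nonnegative.

*Termination.* There are at most $B$ insertions, so the two cases imply $\mathbb E\,\Phi(S^\circ)\ge\Phi(S_0)$. It remains to bound the term $(1-W(z))D$ at $S^\circ$.

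If $|S^\circ|=B$, then $x=\rho$. Either $\rho=0$ and $D=0$, or $z=1$ and $W(z)=1$. In both cases the term vanishes.

If $|S^\circ|<B$, every item of $R$ was rejected at a threshold of at most $\varepsilon\Gamma/B$. Lemma 1 then gives $D\le\varepsilon\,\mathrm{OPT}$.

We conclude that

$$(1+c)\,\mathbb E f(S^\circ)\ \ge\ \Phi(S_0)-\varepsilon\,\mathrm{OPT}. \tag{8}$$

Take $S_0=\emptyset$. Part (a) follows with $c=1$, and part (b) with $c=(k-1)/k$. $\square$

**Remark 5.** The proof shows why a fixed step loses nothing. As long as only items of $O$ are selected, we have $z=0$, and the order of selection plays no role. The accuracy of the threshold matters only after budget has been spent outside $U(O)$. The requirement is then (1), which leaves room for a constant factor.

## 4 REMOVING THE ERROR TERM

By (8), the error disappears if the start set has potential at least $(1+\varepsilon)\mathrm{OPT}$. A surplus that is polynomially small in $k$ and $B$ is enough, because the cost is logarithmic in $1/\varepsilon$. We create such a surplus by trying two types for a single item.

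**Algorithm 2: Two-Start Threshold Greedy** (for $k\ge4$)

1. Find a pair $(e^*,i^*)$ maximizing $f(\{(e,i)\})$.
2. Draw $I$ uniformly from $[k]\setminus\{i^*\}$.
3. Run Algorithm 1 with the balanced rule and $\varepsilon=1/(k^2B)$, once from $\{(e^*,i^*)\}$ and once from $\{(e^*,I)\}$. Use fresh randomness in each run.
4. Return the better output.

**Theorem 6.** *Consider Problem 1 with a monotone $k$-submodular function.*

*(a) For $k\ge4$, Algorithm 2 uses $\mathcal O(nk\log(kB))$ evaluations and returns a feasible solution of expected value at least $\frac{k}{2k-1}\,\mathrm{OPT}$.*

*(b) For every $k$, a deterministic algorithm finds a feasible solution of value at least $\mathrm{OPT}/2$ with $\mathcal O(nk^2\log(2B))$ evaluations.*

*Proof.* For (b), run Algorithm 1 with the best-type rule and $\varepsilon=1/(4B)$ from each of the $k$ start sets $\{(e^*,i)\}$, and return the best output.

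**Run-time:** Finding $(e^*,i^*)$ takes $nk$ evaluations. The rest follows from the count of passes in Theorem 4.

**Approximation guarantee:** Let $y_i=f(\{(e^*,i)\})$ and $d=y_{i^*}$. Lemma 1 gives $d\ge\mathrm{OPT}/B$. Define the surplus of type $i$ as

$$s_i=\Phi(\{(e^*,i)\})-\mathrm{OPT}.$$

Suppose $e^*\notin U(O)$. The computation in (5), applied at $S=\emptyset$ with the deterministic gain $d$, gives

$$s_{i^*}\ \ge\ (c+w')\Bigl(d-\frac{a\,\mathrm{OPT}}{B}\Bigr)\ \ge\ c(1-a)\,d. \tag{9}$$

Suppose instead that $(e^*,o)\in O$. Then $z=z'=0$, so (3) and (6) give

$$s_i\ \ge\ c\,y_i-y_o\,\mathbf 1[i\ne o]\qquad\text{for every } i\in[k]. \tag{10}$$

*Part (a).* Here $c=(k-1)/k$. Conditional on $I$, the expected value of the better output is at least the larger of the two expected values. By (8), the returned solution $S^\circ$ satisfies

$$(1+c)\,\mathbb E f(S^\circ)\ \ge\ \mathrm{OPT}+\mathbb E\max\{s_{i^*},s_I\}-\frac{\mathrm{OPT}}{k^2B}.$$

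It therefore suffices to show that $\mathbb E\max\{s_{i^*},s_I\}\ge d/k^2$.

**Case 1: $e^*\notin U(O)$.** By (9), $s_{i^*}\ge0.75\cdot0.15\,d>d/16\ge d/k^2$.

**Case 2: $(e^*,i^*)\in O$.** By (10), $s_{i^*}\ge cd\ge d/k^2$.

**Case 3: $(e^*,o)\in O$ with $o\ne i^*$.** The event $I=o$ has probability $1/(k-1)$. Bound the maximum below by $s_o$ on this event, and by $s_{i^*}$ otherwise. By (10),

$$\mathbb E\max\{s_{i^*},s_I\}\ \ge\ \frac{c\,y_o}{k-1}+\frac{k-2}{k-1}\,(cd-y_o).$$

The right side is affine in $y_o\in[0,d]$. It equals $\frac{k-2}{k}d$ at $y_o=0$ and $\frac{d}{k(k-1)}$ at $y_o=d$. Both values exceed $d/k^2$.

*Part (b).* Here $c=1$ and $a=\ln2$. If $e^*\notin U(O)$, then (9) gives $s_{i^*}\ge(1-\ln2)d>d/4$. Otherwise (10) gives $\max\{s_o,s_{i^*}\}\ge\max\{y_o,d-y_o\}\ge d/2$. So some start set has surplus at least $d/4\ge\varepsilon\,\mathrm{OPT}$, and (8) completes the proof. $\square$

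Together with the lower bound of Chen [2026], Theorem 6a shows that for every fixed $k\ge4$ the best ratio achievable for Problem 1 with polynomially many evaluations is $\frac{k}{2k-1}$, and that this value is attained.

**Remark 7.** For $k\in\{2,3\}$, add copies of type $1$ until there are four types. This preserves monotonicity, diminishing returns and the optimal value. Theorem 6a then gives the expected ratio $4/7$ with $\mathcal O(n\log(2B))$ evaluations. This exceeds $1/2$, but we do not claim that it is optimal.

## 5 CONCLUSION

For monotone $k$-submodular maximization under a total size constraint, the spacing between thresholds can be an absolute constant. This makes the number of evaluations logarithmic in $1/\varepsilon$. For $k\ge4$, it also lets us attain the optimal ratio $\frac{k}{2k-1}$ in expectation with a near-linear number of evaluations.

We leave open whether $\mathcal O(nk)$ evaluations suffice for this exact ratio, and whether the exact guarantee can be derandomized in near-linear time. It would also be interesting to extend the method to $k=3$, where our type rule does not meet condition (1), and to individual size constraints.
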